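# Efficient Prediction Mappings for Acyclic Preferences, with Regret Bounds Within a Factor 2+ε of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares surrogate for the pairwise disagreement ranking loss is calibrated, but its prediction mapping solves an NP-hard feedback arc set problem. Ramaswamy, Agarwal and Tewari showed that when the expected preferences are acyclic, a polynomial-time mapping is also calibrated. We ask how much must be lost in the regret bound in return for polynomial time. With $r$ documents, their mapping can lose a factor $\Omega(r)$, and the best known approximation ratio for feedback arc set bounds the loss by $O(\log r\log\log r)$.

We show that under the same acyclicity condition a factor $2+\epsilon$ suffices, for every fixed $\epsilon>0$. This holds both among parameter-free mappings and among randomized mappings tuned to the size of the surrogate error. For tuned mappings, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a factor $\sqrt2$ is necessary under the Small Set Expansion Hypothesis, and a factor $2$ under the $k$-partite hypothesis of Bazzi and Norouzi-Fard. We also obtain a 2-approximation for weighted feedback arc set, up to an additive term that involves only the Euclidean norm of the arcs reversed by the optimum.

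## 1 Introduction

Calibrated surrogates reduce a discrete learning problem to a convex one. The reduction is useful only if the learned surrogate prediction can be converted efficiently into a discrete prediction, and if the conversion does not amplify the learning error too much. For subset ranking with the pairwise disagreement (PD) loss, these requirements appear to conflict. Convex score-based surrogates are not calibrated [2, 3], and calibration in general needs a dimension quadratic in the number $r$ of documents [4]. The least-squares surrogate of Ramaswamy, Agarwal and Tewari [1] is calibrated, but its prediction mapping computes a minimum feedback arc set.

As a remedy, [1] considers the set $\mathcal P_{\rm DAG}$ of distributions whose expected preferences are acyclic. It gives a mapping that deletes the lightest estimated preferences until no cycle remains, and proves that this mapping is calibrated over $\mathcal P_{\rm DAG}$. That result concerns the limit of vanishing error. At any positive error the estimated preferences may have cycles, and the hard optimization problem returns. *How much worse is the best regret bound of an efficient mapping over $\mathcal P_{\rm DAG}$ than that of an unrestricted one?*

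We study bounds of the form
$$\text{excess PD risk}\ \le\ c\,\sqrt{r(r-1)\cdot\text{excess surrogate risk}}\,.$$
We distinguish parameter-free mappings from tuned ones, which are given the scale of the error. Our results on the best value of $c$ are as follows, for any fixed $\epsilon>0$.

| | Unrestricted time | Polynomial time |
|---|---|---|
| Parameter-free | $1$ | at most $2+\epsilon$, deterministically |
| Tuned, randomized | $1/2$ | at most $1+\epsilon$ |

For efficient tuned mappings, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove $c\ge1/\sqrt2$ under the Small Set Expansion Hypothesis (SSEH) [24], and $c\ge1$ under the $k$-partite hypothesis [27]. Under the latter assumption, the price of efficiency for tuned mappings is therefore exactly two. The exponent in our running times is polynomial in $1/\epsilon$, so these results identify the achievable guarantees and are not meant as practical methods.

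**Related work.** Square-root regret bounds for least-squares surrogates with exact prediction mappings appear in [5, 6, 7]; see [8] for a related $\ell_1$ bound in rank aggregation. Substituting an $\alpha$-approximation for the exact mapping gives $c\le\alpha$ over $\mathcal P_{\rm DAG}$. The best ratio we know of is $\alpha=O(\log r\log\log r)$ [9, 10]. Constant ratios are excluded under the Unique Games Conjecture [11]. A recent preprint shows that they are NP-hard for the equivalent directed feedback vertex set problem [12]. A constant $c$ must therefore be obtained by other means.

Approximation schemes are known for dense instances [13, 14] and for tournaments with balanced weights [15]. Constant ratios are known for such tournaments with precedence constraints [16]. The additive errors in [13, 14] scale with the weights of the whole graph. That is insufficient here, since the true preferences may be arbitrarily large compared with the estimation error. Semi-random instances are treated in [17], whereas our errors are arbitrary.

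We use several existing ideas: conditioning in a linear programming hierarchy [18, 19, 20], rounding with a common threshold [21], and projection onto a relaxation of the prediction polytope [22]. Lemma 8 is a weighted analogue of a bound of Fox, Keevash and Sudakov [23]. Our lower bounds follow the pattern of hardness proofs for precedence-constrained scheduling [25, 27]. The factor two arises where conditioning and thresholding meet. Conditioning makes most pairs of positions nearly independent, and a common threshold protects the large preferences. Passing from independent positions to a common threshold at most doubles the probability of each inversion.

**Organization.** Section 2 gives preliminaries, and Section 3 treats mappings with unrestricted running time. Section 4 gives the efficient mappings, and Section 5 the computational lower bounds. Longer proofs are in the appendix.

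## 2 Preliminaries and Background

**Setup.** Let $r\ge2$ and $N=\binom r2$. A label $y\in\mathbb R_+^{r(r-1)}$ is a weighted preference graph from a finite set $\mathcal Y$. A prediction is a permutation $\sigma\in S_r$, where $\sigma(i)$ is the position of document $i$. The target and surrogate losses are
$$\ell_{\rm PD}(y,\sigma)=\sum_{i\ne j}y_{ij}\,\mathbf 1(\sigma(i)>\sigma(j)),\qquad \psi^*_{\rm PD}(y,u)=\sum_{i\neq j}(u_{ij}-y_{ij})^2 .$$
For a label distribution $p$, let $u^p=\mathbf E_{Y\sim p}[Y]$. The surrogate regret of $u$ is $\|u-u^p\|_2^2$. Throughout, we write
$$v_{ij}=u_{ij}-u_{ji},\qquad w_{ij}=u^p_{ij}-u^p_{ji},\qquad z=v-w .$$
Norms of antisymmetric arrays, and sums indexed by $e$, range over the $N$ unordered pairs. Thus $\|z\|_2^2\le2\|u-u^p\|_2^2$.

**Feedback arc sets.** The *arcs* of $v$ are the ordered pairs $(i,j)$ with $v_{ij}>0$. Such an arc is *backward* in $\sigma$ if $\sigma(i)>\sigma(j)$. Define
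$$\mathrm{cost}_v(\sigma)=\sum_{e\text{ backward in }\sigma}|v_e|,\qquad \beta_v(\sigma)=\Big(\sum_{e\text{ backward in }\sigma}v_e^2\Big)^{1/2}.$$
The set $\mathcal P_{\rm DAG}$ consists of those $p$ for which the arcs of $w$ form an acyclic graph. The expected PD loss equals $\mathrm{cost}_w(\sigma)$ plus a term independent of $\sigma$. Hence for $p\in\mathcal P_{\rm DAG}$, the PD regret of $\sigma$ is exactly $\mathrm{cost}_w(\sigma)$.

Let $\sigma^*$ be a topological order of $w$. *Orienting by $\sigma^*$* means writing each pair as $e=(i,j)$ with $\sigma^*(i)<\sigma^*(j)$, so that $w_e\ge0$. If $v_e<0$ in this orientation, then $|v_e|\le|z_e|$. Therefore
$$\mathrm{cost}_v(\sigma^*)\le\|z\|_1,\qquad \beta_v(\sigma^*)\le\|z\|_2. \tag{1}$$
If $\sigma$ and $\sigma^*$ disagree on the set of pairs $D$, then $\mathrm{cost}_w(\sigma)=\sum_Dw_e$ and $\mathrm{cost}_v(\sigma)-\mathrm{cost}_v(\sigma^*)=\sum_Dv_e$. This gives
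$$\mathrm{cost}_w(\sigma)\le \mathrm{cost}_v(\sigma)-\mathrm{cost}_v(\sigma^*)+\|z\|_1. \tag{2}$$

**Definition 1 (Regret constants).** A possibly randomized mapping $\mathrm{pred}$ has *constant* $c$ if, for all $u$ and all $p\in\mathcal P_{\rm DAG}$,
$$\mathbf E\,\mathrm{cost}_w(\mathrm{pred}(u))\le c\sqrt N\|z\|_2 .$$
A family $(\mathrm{pred}_\lambda)_{\lambda>0}$ has *tuned constant* $c$ if, for all $\lambda$, $u$ and $p\in\mathcal P_{\rm DAG}$,
$$\mathbf E\,\mathrm{cost}_w(\mathrm{pred}_\lambda(u))\le \frac c2\Big(\lambda N+\frac{\|z\|_2^2}{\lambda}\Big).$$

The first property implies the second. Either one yields a risk bound. Suppose all conditional label distributions lie in $\mathcal P_{\rm DAG}$, and a learned model has excess surrogate risk at most $\xi$. Averaging over instances with $\lambda=\sqrt{2\xi/N}$ bounds its excess PD risk by $c\sqrt{r(r-1)\xi}$. A single $\lambda$ serves all instances, so it can be selected on held-out data.

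A deterministic mapping with a finite constant is calibrated over $\mathcal P_{\rm DAG}$. Indeed, for each $p$, the regrets of the suboptimal permutations are bounded away from zero.

**Conventions.** Inputs to algorithms are rational. Our upper bounds hold for every $\mathcal Y$. For lower bounds we assume that $\mathcal Y$ contains all graphs with a single arc of weight one. Any $v$ and acyclic $w$ can then be realized after multiplication by a small $\alpha>0$: take $p_{ij}=(1+N\alpha w_{ij})/(2N)$ and $u_{ij}=(1+N\alpha v_{ij})/(2N)$. In this realization $u$ depends only on $v$ and $\alpha$, and $\|z\|_2^2$ is exactly twice the surrogate regret. The inequalities in Definition 1 are homogeneous in $(v,w,\lambda)$, so we omit $\alpha$.

## 3 Prediction Mappings with Unrestricted Running Time

We first establish the benchmarks for efficient mappings.

**Theorem 2.** *The smallest constant of any mapping is $1$, and it is attained by minimizing $\mathrm{cost}_v$. The smallest tuned constant is $1/2$.*

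*Proof.* By (2), a minimizer of $\mathrm{cost}_v$ has regret at most $\|z\|_1\le\sqrt N\|z\|_2$. Conversely, let $v$ be a transitive tournament with unit weights. Taking $w=v$ forces any mapping with a finite constant to return the order of $v$. Taking $w=-av$ then gives regret $aN$ with $\|z\|_2=(1+a)\sqrt N$. Letting $a\to\infty$ gives $c\ge1$.

For the tuned bound, we use the following inequality, valid for real numbers with $z_e=v_e-w_e$:
$$
\begin{aligned}
w_e(1-s_e)&\le v_e(1-s_e)+\frac\lambda2(1-s_e)^2+\frac{z_e^2}{2\lambda}\\
&=(v_e-\lambda s_e)(1-s_e)+\frac\lambda2(1-s_e^2)+\frac{z_e^2}{2\lambda}\\
&\le (v_e-\lambda s_e)(1-s_e)+\frac\lambda2+\frac{z_e^2}{2\lambda}.
\end{aligned}\tag{3}
$$
Let $s^\sigma_{ij}=\mathrm{sign}(\sigma(j)-\sigma(i))$. Let $s$ be the Euclidean projection of $v/\lambda$ onto the convex hull of these arrays, and output a random $\sigma$ with $\mathbf E s^\sigma=s$.

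Orient by $\sigma^*$, so that $s^{\sigma^*}$ is the all-ones array. The projection satisfies $\sum_e(v_e-\lambda s_e)(1-s_e)\le0$. The expected regret is $\frac12\sum_ew_e(1-s_e)$, so (3) gives tuned constant $1/2$.

Conversely, take $v=0$, and let $w$ be a transitive tournament with weights $\lambda$, or its reverse. The two regrets average to $\lambda N/2$, and $\|z\|_2^2=\lambda^2N$ in both cases. Hence $c\ge1/2$. ∎

The cycle-deleting mapping of [1] can be far from these benchmarks. Let $v$ consist of a directed triangle with weights $2,3,4$ and a unit-weight transitive tournament on the other $r-3$ documents. Obtain $w$ by removing the arc of weight $2$, so that $\|z\|_2=2$. The mapping deletes the entire tournament before it breaks the triangle. If its final topological sort sees only the surviving graph, we may choose the tournament opposite to its output. The regret is then $\binom{r-3}2$, and the constant is $\Omega(r)$.

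## 4 Efficient Prediction Mappings

### 4.1 A Relaxation and a Rounding Procedure

Fix $\epsilon\in(0,1)$ and $\lambda>0$, and set
$$\eta=\frac\epsilon{20},\qquad C_0=10240,\qquad T=\frac{C_0}{\eta^3},\qquad B=\Big\lceil \frac{T^2}{\eta^2}\Big\rceil,\qquad L=\Big\lceil\frac{B^2\ln B}{\eta^4}\Big\rceil .$$
Call a pair *heavy* if $|v_e|>T\lambda$, and *light* otherwise. For any permutation $\sigma^*$, let
$$\Gamma(\sigma^*)=\lambda N+\beta_v(\sigma^*)^2/\lambda .$$
Lemma 7 in the appendix computes a permutation $\sigma_0$ whose backward heavy arcs have total weight at most $\eta\Gamma(\sigma^*)$, for every $\sigma^*$. We use $\sigma_0$ to break ties.

The relaxation assigns each document a bucket $t_i\in[B]$. An element $\theta$ of the polytope $\mathcal K$ specifies a distribution of $(t_i)_{i\in S}$ for every $S\subseteq[r]$ with $|S|\le L+1$. These distributions must agree on overlaps and satisfy
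$$\sum_e\tau_e\le N/B,\qquad\text{where }\tau_{\{i,j\}}=\theta[t_i=t_j].$$
This is a Sherali–Adams relaxation of size $(rB)^{O(L)}$. Define the linear functions
$$s_{ij}=\theta[t_i<t_j]-\theta[t_i>t_j],\qquad b_e=\theta[t_i>t_j]\ \text{ for an arc }e=(i,j)\text{ of }v,$$
$$\mathrm{Pen}(\theta)=\frac\eta\lambda\sum_{e\text{ heavy}}v_e^2\,b_e .$$

Every permutation $\sigma^*$ gives a point $\theta^*\in\mathcal K$, namely the point mass at $t_i=\lceil B\sigma^*(i)/r\rceil$. The constraint on ties holds because each document shares its bucket with at most $\lceil r/B\rceil-1\le(r-1)/B$ others. At $\theta^*$, only arcs that are backward in $\sigma^*$ have $b_e>0$. Thus
$$\mathrm{Pen}(\theta^*)\le\eta\,\beta_v(\sigma^*)^2/\lambda. \tag{4}$$

**Algorithm Round$(\theta)$.**

1. Choose $l$ uniformly from $\{0,\dots,L-1\}$, and choose $l$ documents independently and uniformly. Sample their buckets from $\theta$, and condition on the result.
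2. Let $F_i$ be the conditional distribution function of $t_i$. Draw a single uniform $U\in(0,1)$, and set $q_i=\min\{a\in[B]:F_i(a)\ge U\}$ for all $i$.
3. Sort the documents by increasing $q_i$, breaking ties by $\sigma_0$.

As $U$ varies, the vector $q$ takes at most $rB+1$ values. For fixed $\epsilon$, the whole output distribution can therefore be listed in polynomial time.

**Lemma 3.** *Let $\theta\in\mathcal K$ and $\sigma=\mathrm{Round}(\theta)$.*

*(a) There are $\kappa_e\ge0$ with $\|\kappa\|_2\le3(\eta/T)\sqrt N$ such that, for all $i\ne j$,*
$$\Pr[\sigma(i)>\sigma(j)]\le1-s_{ij}+\kappa_{\{i,j\}} .$$

*(b) For every $\sigma^*$, the expected weight of the heavy arcs that are backward in $\sigma$ is at most $\mathrm{Pen}(\theta)+3\eta\Gamma(\sigma^*)$.*

A true distribution over permutations with mean $s$ would give $(1-s_{ij})/2$ in part (a). This is where the factor two is lost.

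### 4.2 A Deterministic, Parameter-Free Mapping

**Theorem 4.** *For every fixed $\epsilon\in(0,1)$, there is a deterministic polynomial-time algorithm that, given any antisymmetric $v$, returns $\sigma$ with*
$$\mathrm{cost}_v(\sigma)\le2\,\mathrm{cost}_v(\sigma^*)+\epsilon\sqrt N\,\beta_v(\sigma^*)\qquad\forall\sigma^*\in S_r. \tag{5}$$
*Used as a prediction mapping, it satisfies, for all $u$ and all $p\in\mathcal P_{\rm DAG}$,*
$$\mathrm{cost}_w(\sigma)\le2\|z\|_1+\epsilon\sqrt N\|z\|_2 .$$
*In particular, it has constant $2+\epsilon$ and is calibrated over $\mathcal P_{\rm DAG}$.*

*Proof.* If the arcs of $v$ are acyclic, return a topological order. Otherwise, let $v_{\min}$ and $v_{\max}$ be the smallest and largest arc weights. For every power of two $\lambda\in[v_{\min}/r,\,2v_{\max}]$, minimize the linear function
$$J_1(\theta)=2\sum_{\text{light arcs }e}|v_e|\,b_e+\mathrm{Pen}(\theta)$$
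over $\mathcal K$, and list the possible outputs of $\mathrm{Round}(\theta)$. Return the listed permutation with the smallest $\mathrm{cost}_v$.

Fix $\sigma^*$ and $\lambda$. For an arc $e$ we have $1-s_e=2b_e+\tau_e$. By Lemma 3(a), the expected weight of the backward light arcs is at most
$$2\sum_{\text{light arcs}}|v_e|b_e+T\lambda\sum_e(\tau_e+\kappa_e)\le 2\sum_{\text{light arcs}}|v_e|b_e+4\eta\lambda N .$$
Adding Lemma 3(b), and then using optimality and (4), we get
$$\mathbf E\,\mathrm{cost}_v(\mathrm{Round}(\theta))\le J_1(\theta^*)+7\eta\Gamma(\sigma^*)\le2\,\mathrm{cost}_v(\sigma^*)+8\eta\Gamma(\sigma^*).$$
Since $v$ has a cycle, $\beta_v(\sigma^*)/\sqrt N$ lies in $[v_{\min}/r,v_{\max}]$. Some $\lambda$ that we try is therefore between one and two times this value. For that $\lambda$, we have $\Gamma(\sigma^*)\le\frac52\sqrt N\beta_v(\sigma^*)$, which proves (5).

The regret bound follows from (1), (2) and (5), with $\sigma^*$ a topological order of $w$. ∎

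The additive term in (5) does not depend on the arcs that $\sigma^*$ respects, however large they are. For example, suppose the weights lie in $[0,1]$ and an arbitrary partial order must be respected. Encoding the partial order by arcs of weight greater than $3N$ yields a linear extension of cost at most $2\,\mathrm{OPT}+\epsilon N$.

### 4.3 A Randomized, Tuned Mapping

Adding a quadratic term to the objective recovers the risk bound of the NP-hard mapping of [1], up to a factor $1+\epsilon$.

**Theorem 5.** *For every fixed $\epsilon\in(0,1)$, there is a randomized family $(\mathrm{pred}_\lambda)$ with tuned constant $1+\epsilon$ whose output distribution can be computed in polynomial time from $u$ and $\lambda$.*

*Proof.* Let $\theta$ minimize
$$J_2(\theta)=\sum_{e\text{ light}}\Big(\frac\lambda2s_e^2-v_es_e\Big)+\mathrm{Pen}(\theta)$$
over $\mathcal K$, and output $\sigma=\mathrm{Round}(\theta)$. The objective does not depend on how pairs are oriented. It is a convex quadratic, so it can be minimized exactly in polynomial time [28].

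Let $\sigma^*$ be a topological order of $w$, and orient by $\sigma^*$. Put $\Gamma=\lambda N+\|z\|_2^2/\lambda$. Then $\Gamma\ge\Gamma(\sigma^*)$ by (1), and also $\Gamma\ge2\sqrt N\|z\|_2$.

Let $s^*$ be the array $s$ of $\theta^*$. It equals $1$ except on at most $N/B$ pairs, where it is $0$. First-order optimality of $\theta$ gives
$$\sum_{\rm light}(v_e-\lambda s_e)(s^*_e-s_e)\le\mathrm{Pen}(\theta^*)-\mathrm{Pen}(\theta).$$
Replacing $s^*$ by $1$ increases the left side by at most $(T+1)\lambda N/B\le\eta\lambda N$. Together with (4), this gives
$$\sum_{\rm light}(v_e-\lambda s_e)(1-s_e)\le\eta\Gamma-\mathrm{Pen}(\theta). \tag{6}$$

By Lemma 3(a), the expected regret on light pairs is at most $\sum_{\rm light}w_e(1-s_e+\kappa_e)$. By Cauchy–Schwarz,
$$\sum_{\rm light}w_e\kappa_e\le\big(T\lambda\sqrt N+\|z\|_2\big)\cdot\frac{3\eta\sqrt N}T\le\frac92\eta\Gamma .$$
Applying (3) and (6), the expected regret on light pairs is thus at most
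$$\sum_{\rm light}\Big(\frac\lambda2+\frac{z_e^2}{2\lambda}\Big)+\frac{11}2\eta\Gamma-\mathrm{Pen}(\theta).$$

The regret on any pair $e$ is at most $|z_e|+|v_e|\,\mathbf 1(\text{the arc of }v\text{ on }e\text{ is backward in }\sigma)$. Moreover, $|z_e|\le\lambda/2+z_e^2/(2\lambda)$. By Lemma 3(b), the expected regret on heavy pairs is at most
$$\sum_{\rm heavy}\Big(\frac\lambda2+\frac{z_e^2}{2\lambda}\Big)+3\eta\Gamma+\mathrm{Pen}(\theta).$$
The penalty cancels when we add the two bounds. The total is $(1+17\eta)\Gamma/2\le(1+\epsilon)\Gamma/2$. ∎

## 5 Lower Bounds for Efficient Prediction Mappings

Our lower bounds are conditional. We use one consequence of SSEH and one separate hypothesis.

**Balanced bicliques (Manurangsi [26]).** Under SSEH, the following problem is NP-hard for every $\delta>0$. Given a bipartite graph with $n$ vertices on each side, distinguish the case that it contains a biclique with $(\frac12-\delta)n$ vertices on each side from the case that it contains none with $\delta n$ on each side.

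**The $k$-partite hypothesis (Bazzi and Norouzi-Fard [27]).** For all integers $k,Q\ge2$ and all $\delta>0$, the following problem is NP-hard. The input has layers $V_1,\dots,V_k$ of size $n$, with edges between consecutive layers. One must distinguish two cases.

- *Yes:* each $V_a$ has a partition into $V_{a,1},\dots,V_{a,Q}$, with parts of size at least $(1-\delta)n/Q$, such that edges join $V_{a,q}$ to $V_{a+1,q'}$ only when $q\le q'$.
- *No:* any two subsets of consecutive layers, each of size at least $\delta n$, are joined by an edge.

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In (a) and (b), the guarantee in question is required to hold for all $r$.*

*(a) Under the $k$-partite hypothesis, no randomized polynomial-time family has a tuned constant $c<1$.*

*(b) Under SSEH, no such family has a tuned constant $c<1/\sqrt2$.*

*(c) Under SSEH, for no $\gamma\in(0,1]$ does a polynomial-time algorithm guarantee, for all $v$ and $\sigma^*$,*
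$$\mathrm{cost}_v(\sigma)\le(2-\gamma)\,\mathrm{cost}_v(\sigma^*)+\tfrac\gamma4\sqrt N\beta_v(\sigma^*).$$

Part (a) matches Theorem 5. Part (b) already separates efficient mappings from the benchmark $1/2$. Part (c) shows that under SSEH, the factor $2$ in (5) is the best that can be achieved for every $\epsilon$.

## 6 Conclusion

Over $\mathcal P_{\rm DAG}$, polynomial-time prediction costs at most a factor $2+\epsilon$ in the regret bound of the least-squares surrogate, independently of the number of documents. For tuned mappings this is tight under the $k$-partite hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We have not determined the best constant of an efficient parameter-free mapping, which lies between $1$ and $2$. It would also be interesting to prove Theorem 6(a) from a weaker assumption, and to obtain small constants without a hierarchy of linear programs.

## Appendix

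### Proof of Lemma 3

*Conditioning.* Let $\mu_i$ and $\mu_{ij}$ be the marginals of $t_i$ and $(t_i,t_j)$ after Step 1. Let $\Delta_{ij}$ be the total variation distance between $\mu_{ij}$ and $\mu_i\times\mu_j$, and put $\delta_e=\mathbf E\Delta_e$.

Let $\phi_l$ be the conditional entropy of the bucket of a uniform document, given $l$ independent uniform documents and their buckets. It is well defined for $l\le L$ and lies in $[0,\ln B]$. The difference $\phi_l-\phi_{l+1}$ is the average, over all $r^2$ ordered pairs of documents, of their conditional mutual information. Pinsker's inequality therefore gives
$$\phi_l-\phi_{l+1}\ge\frac4{r^2}\sum_e\mathbf E[\Delta_e^2\mid l].$$
Averaging over $l$ and using $r^2\le4N$, we obtain $\sum_e\delta_e^2\le N\ln B/L$. Hence
$$\|\delta\|_2\le\frac{\eta^2}B\sqrt N,\qquad \sum_e\delta_e\le\frac{\eta^2}BN. \tag{7}$$

*The common threshold.* Fix the outcome of Step 1, and regard each $q_i$ as a nondecreasing function of $U$. Let
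$$S=\{U:q_j(U)\le q_i(U)\},$$
and let $x$ be its measure. For independent uniform $U,U'$, the pair $(q_i(U'),q_j(U))$ has law $\mu_i\times\mu_j$. If $U\le U'$ and at least one of them lies in $S$, then monotonicity gives $q_j(U)\le q_i(U')$. This event has probability $\frac12(1-(1-x)^2)\ge x/2$. Thus
$$\Pr[q_j\le q_i]\le2(\mu_i\times\mu_j)[t_j\le t_i]\le2\mu_{ij}[t_j\le t_i]+2\Delta_{ij}. \tag{8}$$
The same argument proves (8) with $q_j<q_i$ and $t_j<t_i$ in place of the weak inequalities. We also have
$$\Pr[q_j<q_i]\le\sum_{a\in[B]}\big(F_j(a)-F_i(a)\big)_+\le\sum_{a\in[B]}\mu_{ij}[t_j\le a<t_i]\le B\,\mu_{ij}[t_j<t_i]. \tag{9}$$
Averaged over Step 1, $\mu_{ij}$ is the marginal of $\theta$.

*Part (a).* The event $\sigma(i)>\sigma(j)$ implies $q_j\le q_i$. Also, $2\theta[t_j\le t_i]=1-s_{ij}+\tau_{\{i,j\}}$. So (8) gives the claim with $\kappa=\tau+2\delta$. Since $\|\tau\|_2^2\le\sum_e\tau_e\le N/B$, the bound on $\|\kappa\|_2$ follows from (7) and $B\ge T^2/\eta^2$.

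*Part (b).* A heavy arc $e=(i,j)$ is backward in $\sigma$ only if $q_j<q_i$ or it is backward in $\sigma_0$. By Lemma 7, arcs of the second kind contribute at most $\eta\Gamma(\sigma^*)$. For the first kind there are two cases.

If $|v_e|\ge B\lambda/\eta$, then (9) gives
$$|v_e|\Pr[q_j<q_i]\le B|v_e|b_e\le\frac\eta\lambda v_e^2b_e .$$
Otherwise, the strict form of (8), together with $|v_e|>T\lambda\ge2\lambda/\eta$, gives
$$|v_e|\Pr[q_j<q_i]\le2|v_e|(b_e+\delta_e)\le\frac\eta\lambda v_e^2b_e+\frac{2B\lambda}\eta\delta_e .$$
By (7), these contributions sum to at most $\mathrm{Pen}(\theta)+2\eta\lambda N$. The claim follows. ∎

It remains to construct the tie-breaking permutation.

**Lemma 7.** *One can compute in polynomial time a permutation $\sigma_0$ whose backward heavy arcs have total weight at most $\eta\Gamma(\sigma^*)$, for every $\sigma^*\in S_r$.*

*Proof.* Minimize $\sum_ev_e^2X_e$ over nonnegative arc lengths $X$ that give every directed cycle of $v$ length at least $1$. This linear program has a shortest-cycle separation oracle. The indicator of the arcs that are backward in $\sigma^*$ is feasible, so the optimum is at most $\beta_v(\sigma^*)^2$.

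Set $h_e=\lambda/(\eta|v_e|)$, and discard the heavy arcs with $X_e\ge h_e$. Their total weight is at most
$$\frac\eta\lambda\sum_ev_e^2X_e\le\frac\eta\lambda\beta_v(\sigma^*)^2 .$$
Give the remaining heavy arcs the lengths $h_e$. These satisfy $X_e<h_e\le h$, where $h=1/(\eta T)=\eta^2/C_0$. Every remaining cycle therefore has length at least $1$. Lemma 8 gives an order in which the backward arcs among these have weight
$$\frac\lambda\eta\sum_{e\text{ backward}}\frac1{h_e}\le\frac\lambda\eta\,C_0hN=\eta\lambda N .$$
Adding the weight of the discarded arcs proves the lemma. ∎

**Lemma 8.** *Consider a simple directed graph on $r$ vertices with arc lengths $h_e\in(0,h]$, in which every directed cycle has length at least $1$. One can find in polynomial time an order with $\sum_{e\text{ backward}}1/h_e\le C_0hN$.*

*Proof.* We show that every induced subgraph with vertex set $V$ and $n=|V|\ge2$ has a nonempty proper subset $S$ such that
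$$\sum_{e\text{ from }S\text{ to }V\setminus S}\frac1{h_e}\le C_0h\,|S|\,|V\setminus S| . \tag{10}$$
We then place $V\setminus S$ before $S$ and recurse on both parts. Each pair of vertices is separated exactly once, so summing (10) proves the lemma.

Fix a root in $V$. For every other vertex, the distances from and to the root sum to at least $1$. The claim is invariant under reversing all arcs and complementing $S$. We may therefore assume that at least $(n-1)/2\ge n/4$ vertices have distance $d(i)\ge1/2$ from the root.

For real $\rho$, let
$$S_\rho=\{i:d(i)\le\rho\},\qquad F(\rho)=\sqrt{|S_\rho|/n}.$$
Let $\nu$ be the measure with distribution function $F$. Its total mass is at most $1$. By the Hardy–Littlewood weak-type inequality on the line (with constant $3$), the set of $\rho$ for which $\nu([\rho-t,\rho+t])>16t$ for some $t>0$ has measure at most $3/8$. So there is $\rho\in(0,1/2)$ with
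$$\nu([\rho-t,\rho+t])\le16t\qquad\forall t>0 .$$
Put $S=S_\rho$ and $a=F(\rho)$. Then $S$ contains the root, and $|V\setminus S|\ge n/4$.

An arc $(i,j)$ that leaves $S$ and has length at most $t$ satisfies
$$\rho-t<d(i)\le\rho<d(j)\le\rho+t .$$
The number of possible tails is
$$n\big(a^2-F(\rho-t)^2\big)\le n\min(a^2,\,32at),$$
and the number of possible heads is
$$n\big(F(\rho+t)^2-a^2\big)\le n(32at+256t^2).$$
Hence the number $m(t)$ of such arcs satisfies
$$m(t)\le n^2\big((32at)^2+256a^2t^2\big)=1280\,t^2\,n|S| .$$
Since $m(t)=m(h)$ for $t\ge h$, we obtain
$$\sum_{e\text{ leaving }S}\frac1{h_e}=\int_0^\infty\frac{m(t)}{t^2}\,dt\le2560\,h\,n|S|\le C_0h\,|S|\,|V\setminus S| .$$
This is (10). A suitable set can be found by checking the at most $n$ balls around the root in each direction. ∎

### Proof of Theorem 6

Consider a graph with $k$ layers of size $n$, whose edges are directed from each layer to the next. Let $M=\binom k2n^2$ be the number of pairs of vertices in different layers. For a permutation $\sigma$ that respects all edges, let $I(\sigma)$ be the number of these pairs in which the vertex of the higher-numbered layer comes first. Set $I(\sigma)=0$ if $\sigma$ violates an edge.

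Let $\mathrm{Gap}(k,\delta)$ be the problem of distinguishing
$$\max_\sigma I(\sigma)\ge(\tfrac12-\delta)M\qquad\text{from}\qquad\max_\sigma I(\sigma)\le\delta M .$$
By Lemma 9 below, it is NP-hard for all $k\ge2$ and $\delta>0$ under the $k$-partite hypothesis, and for $k=2$ and all $\delta>0$ under SSEH. We may take $\delta<1/2$.

Given an instance, set $r=kn$ and define $v$ as follows.

- Each edge of the graph becomes an arc of weight $2N$.
- Every other pair in different layers receives an arc of weight $1$, directed from the higher-numbered layer to the lower-numbered one.
- Pairs within a layer receive weight $0$.

In the yes case, let $\sigma^*$ maximize $I$.

*Parts (a) and (b).* Let $a=1-1/k$, so that $N\le M/a$. Suppose an efficient family has tuned constant $c<\sqrt a$. Choose a rational $\lambda$ near $\sqrt a$ such that
$$\frac c2\Big(\frac\lambda a+\frac1\lambda\Big)=1-\gamma\qquad\text{for some }\gamma>0,$$
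and take $\delta=\gamma/8$.

In the yes case, define $w$ by keeping the arcs of weight $2N$, doubling the unit arcs that $\sigma^*$ respects, and removing the other unit arcs. Then $w$ is acyclic and $\|z\|_2^2\le M$. The output $\sigma$ of $\mathrm{pred}_\lambda$ therefore has expected regret at most $(1-\gamma)M$.

On the other hand, every $\sigma$ satisfies
$$\mathrm{cost}_w(\sigma)\ge2I(\sigma^*)-2I(\sigma).$$
Indeed, if $\sigma$ violates an edge, the left side is at least $2N$. Otherwise $\sigma$ respects at most $I(\sigma)$ of the $I(\sigma^*)$ doubled arcs. It follows that
$$\mathbf E\,I(\sigma)\ge(\gamma/2-\delta)M=3\delta M .$$
Since $I\le M$, we have $I(\sigma)>\delta M$ with probability at least $2\delta$. In the no case this event is impossible.

The input to $\mathrm{pred}_\lambda$ does not depend on $\sigma^*$, and the scale factor of Section 2 can be fixed at $\alpha=1/(2N^2)$. Repeating the algorithm thus solves $\mathrm{Gap}(k,\delta)$ in randomized polynomial time. Taking $k=2$ proves (b), and taking $k$ large proves (a).

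*Part (c).* Take $k=2$, so that $N\le2M$. Let $M'\le M$ be the number of unit arcs. Every $\sigma$ has $\mathrm{cost}_v(\sigma)\ge M'-I(\sigma)$. In the yes case,
$$\mathrm{cost}_v(\sigma^*)\le M'-(\tfrac12-\delta)M,\qquad \beta_v(\sigma^*)^2\le M .$$
The stated guarantee would then give
$$I(\sigma)\ge(2-\gamma)(\tfrac12-\delta)M-(1-\gamma)M'-\tfrac{\sqrt2}4\gamma M\ge\big(\tfrac\gamma8-2\delta\big)M .$$
This exceeds $\delta M$ when $\delta<\gamma/24$, so the algorithm would solve $\mathrm{Gap}(2,\delta)$. ∎

**Lemma 9.** *Under the $k$-partite hypothesis, $\mathrm{Gap}(k,\delta)$ is NP-hard for all $k\ge2$ and $\delta>0$. Under SSEH, $\mathrm{Gap}(2,\delta)$ is NP-hard for all $\delta>0$.*

*Proof.* Call a layered graph *$\zeta$-dispersing* if any two subsets of consecutive layers, each of density at least $\zeta$, are joined by an edge. We first show that for $\zeta\le1/2$, such a graph has $\max I\le4\zeta M$.

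Fix a permutation that respects the edges. Let $f_a$ and $g_a$ be the positions of the $\lceil\zeta n\rceil$-th earliest and the $\lceil\zeta n\rceil$-th latest vertex of $V_a$. Then $f_a\le g_a$. Also $g_a<f_{a+1}$, since otherwise an edge from the latest vertices of $V_a$ to the earliest vertices of $V_{a+1}$ would be violated. The vertices of the layers $V_a$ with positions in $[f_a,g_a]$ therefore appear in layer order. Fewer than $2\zeta n$ vertices of each layer lie outside these intervals, which gives $I\le4\zeta M$.

Now take the $k$-partite hypothesis with parameters $Q$ and $\zeta$. Its no instances are $\zeta$-dispersing. In a yes instance, sort the vertices by part and then by layer. This respects the edges and gives
$$I\ge\tfrac12(1-1/Q)(1-\zeta)^2M .$$
Taking $Q$ large and $\zeta$ small proves the first statement.

For the second statement, start from the biclique problem with parameter $\zeta$; we may assume $n\ge1/\zeta$. Let $G$ be the bipartite complement of the instance, directed from left to right. Let $G^m$ be its $m$-th tensor power, in which two tuples are adjacent when they are adjacent in every coordinate.

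In the no case, $G$ is $\zeta$-dispersing. We claim that $G^m$ is $m\zeta$-dispersing. In a set of density at least $m\zeta$, at least a $\zeta$ fraction of first coordinates have fibers of density at least $(m-1)\zeta$. Given such a set on each side, we find an edge between two of these first coordinates and apply induction to their fibers. Thus $\max I\le4m\zeta M$ for $G^m$, provided $m\zeta\le1/2$.

In the yes case, there are sets $A$ on the left and $A'$ on the right with no edge of $G$ between them. We may take their densities in $[\frac12-\zeta,\frac12]$. Assign the bit $1$ to $A$ and $0$ to the rest of the left side. Assign $0$ to $A'$ and $1$ to the rest of the right side. Bits do not decrease along edges of $G$.

Give each tuple the $m$-bit number formed by its coordinates. These numbers do not decrease along edges of $G^m$. On each side, their distribution is within total variation distance $m\zeta$ of uniform. Sorting by number and then by layer therefore respects the edges and gives
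$$I\ge\big(\tfrac12(1-2^{-m})-2m\zeta\big)M .$$
Choosing $m$ large and then $\zeta$ small completes the proof. ∎
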